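\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Bags}{\mathsf{Bags}}
\newcommand{\Lineup}{\mathtt{Lineup}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{The Reach of Post Hoc Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

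\begin{document}
\maketitle

\begin{abstract}
An algorithm satisfies \emph{post hoc generalization} if nobody who sees its output can find a statistical query whose value on the sample is far from its value on the population. Statistical queries read one data point at a time. The definition therefore appears to say nothing about rank correlations, ranking losses, and other statistics that read $r\ge2$ points at a time.

We show that it protects these statistics as well, with no change to the algorithm, and we determine where the protection ends. If the algorithm has error $\eps$ and failure probability $\delta$ for statistical queries, then for every fixed $r$ it has error $\tilde O(\eps)$ and failure probability $4\delta$ for $r$-wise queries. We find the largest arity that is always protected, up to a constant factor, for all small $\eps$ and $\delta$. For fixed $\delta$ it is $(2+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$, which is where $r!$ reaches $1/\eps^2$. We also show that optimal post hoc generalization at every confidence level does not protect symmetric low-sensitivity queries.
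\end{abstract}

\section{Introduction}

Suppose that an algorithm $\cM$ is run on a sample $X$ of $n$ independent draws from an unknown population $\cP$, and that an analyst reads the output before deciding which statistic to compute on $X$. When is the resulting number a valid estimate for $\cP$? The theory of adaptive data analysis, begun by Dwork et al.~\cite{DFHPRR15a}, answers this question by restricting $\cM$. Differential privacy, bounded max-information and sample compression are all sufficient restrictions~\cite{DFHPRR15a,BNSSSU16,DFHPRR15b,CLNRW16}. Cummings et al.~\cite{CLNRW16} isolated the guarantee that they share, now called \emph{post hoc generalization}. Nissim, Smith, Steinke, Stemmer and Ullman~\cite{NSSSU18} then proved sample complexity lower bounds for this guarantee and showed that it does not compose.

The guarantee concerns averages of a function of one data point. Many common statistics are instead averages over pairs or longer tuples. Examples include Kendall's $\tau$, kernel two-sample statistics, and pairwise or triplet losses. Formally, an \emph{$r$-wise query} is a function $h:\cX^r\to[-1,1]$. Its empirical value $h(X)$ is the $U$-statistic obtained by averaging $h(X_{i_1},\dots,X_{i_r})$ over all tuples of distinct indices. Its population value $h(\cP)$ is its mean under $\cP^{\otimes r}$. A \emph{statistical query} is the case $r=1$.

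\begin{defn}[Post Hoc Generalization at Arity $r$]\label{def:phg}
An algorithm $\cM:\cX^n\to\cY$ is \emph{$(\eps,\delta)$-post hoc generalizing at arity $r$} if, for every distribution $\cP$ on $\cX$ and every analyst $\cA$ that maps outputs to $r$-wise queries,
\[
\Pr\bigl[\,|h(X)-h(\cP)|>\eps\,\bigr]\le\delta,
\qquad\text{where } X\sim\cP^{\otimes n},\ Y\sim\cM(X),\ h\sim\cA(Y).
\]
When no arity is mentioned we mean $r=1$, which is the definition used in~\cite{NSSSU18}.
\end{defn}

Nissim et al.\ remark in a footnote that the definition could be stated for richer statistics. We ask whether that would make it any stronger. \emph{Does post hoc generalization at arity $1$ imply post hoc generalization at arity $r$?}

There is good reason to expect that it does not. An output can reveal that certain points occur in the sample together without revealing which points occur. Indeed, if the population is fixed in advance, the implication fails completely at $r=2$ (Proposition~\ref{prop:fixed}). But Definition~\ref{def:phg} quantifies over all populations, and this changes the answer.
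\begin{itemize}
\item Every post hoc generalizing algorithm also protects queries of higher arity. For fixed arity the error grows by at most a polylogarithmic factor.
\item The protection ends at a critical arity, which we determine in terms of $\eps$ and $\delta$.
\end{itemize}

\subsection{Our Results}

Domains and output sets are finite, and analysts are computationally unbounded. Unless we say otherwise, $\eps,\delta\in(0,\frac1{100}]$ and
\begin{equation}\label{eq:n}
n\ \ge\ \ln(2/\delta)/\eps^2 .
\end{equation}
Up to a constant factor, this many samples are needed even by an algorithm with no output.

\subsubsection{The Critical Arity}

Let $R(\eps,\delta)$ be the largest $r$ such that every $(\eps,\delta)$-post hoc generalizing algorithm, on any domain and with any sample size $n\ge r$ satisfying~\eqref{eq:n}, is $(\frac1{10},\frac1{10})$-post hoc generalizing at arity $r$. Our main result identifies this quantity.

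\begin{theorem}\label{thm:main}
Write $p=\ln(1/\eps)$ and $\mu=\ln(1/\delta)$. Then
\[
R(\eps,\delta)=\Theta\left(\min\left\{\frac1\eps,\ \ \mu+\frac{p}{\ln(2+p/\mu)}\right\}\right).
\]
Moreover, $R(\eps,\delta)=(2+o(1))\,p/\ln(p/\mu)$ as $p/\mu\to\infty$.
\end{theorem}

For example, at constant $\delta$ and the optimal error $\eps=\Theta(1/\sqrt n)$, the critical arity is $(1+o(1))\ln n/\ln\ln n$. If $\eps$ and $\delta$ are both inverse polynomials in $n$, it is $\Theta(\log n)$.

\subsubsection{Positive Results for Higher Arity}

The lower bound on $R$ comes from two reductions. The first is useful when $\delta$ is very small, and the second works even when $\delta$ is constant.

\begin{theorem}[Simplified]\label{thm:intropos}
If $\cM$ is $(\eps,\delta)$-post hoc generalizing, then at every arity $r\ge2$ it is
\begin{enumerate}
\item $(4r\eps,\ e^r\delta/\eps)$-post hoc generalizing, and
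\item $\bigl(\eps\cdot O(\log(1/\eps))^{(r-1)/2},\ 4\delta\bigr)$-post hoc generalizing.
\end{enumerate}
\end{theorem}

Both proofs use the population as a side channel. The analyst in Definition~\ref{def:phg} may know $\cP$. If we add a few random atoms to $\cP$, then with noticeable probability each atom is sampled exactly once. In that case the algorithm sees an ordinary sample from $\cP$, but the analyst knows some of its points. This gives item~1. For item~2 we add a large number of much lighter atoms, which give the analyst a noisy view of most of the sample.

One consequence is uniform convergence over any class of small VC dimension that is chosen after seeing the output (Corollary~\ref{cor:vc}). Thus one may select features with any post hoc generalizing algorithm, and then fit a sufficiently low-dimensional classifier on the same data.

\subsubsection{Negative Results for Higher Arity}

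The upper bound on $R$ comes mainly from an algorithm that hides its sample in one of many random sets. The difficulty is to show that it generalizes for \emph{every} population, including those used in the reductions above. We call an algorithm \emph{symmetric} if its output distribution does not depend on the order of the sample.

\begin{theorem}[Informal]\label{thm:introneg}
There are symmetric algorithms with the following properties.
\begin{enumerate}
\item Given $r$ with $\bigl(\frac{r-1}{e\ln(10/\delta)}\bigr)^{r-1}\gg\frac1{\eps^2}$, the algorithm is $(\eps,\delta)$-post hoc generalizing, but it is not $(1.99,0.99)$-post hoc generalizing at arity $r$.
\item The algorithm is $(O(\sqrt{\log(1/\delta)/n}),\delta)$-post hoc generalizing for all $\delta$ simultaneously, but its output reveals a symmetric query of sensitivity $1/n$ that has error $1/3$.
\end{enumerate}
\end{theorem}

Two finer questions remain open. When $p\ll\mu\ll1/\eps$, our bounds place $R/\mu$ between $1-o(1)$ and $e+o(1)$, and we do not know the right constant. We also do not know whether the logarithms in item~2 of Theorem~\ref{thm:intropos} are needed for fixed $r$.

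\subsection{Related Work}

The guarantees that we know of for adaptively chosen nonlinear statistics all assume a specific property of the algorithm. Differential privacy protects low-sensitivity queries~\cite{BNSSSU16}, bounded max-information protects arbitrary rare events~\cite{DFHPRR15b,RRST16}, and algorithms that output few bits from small subsamples protect $r$-wise queries~\cite{Blanc23}. Alabdulmohsin~\cite{Ala15} and Ligett and Shenfeld~\cite{LS19} characterize forms of generalization for \emph{linear} queries through the posterior law of one sample point. We are not aware of earlier work that derives a guarantee at arity $2$ from the guarantee at arity $1$.

Two works are closest to ours. Feldman and Ghazi~\cite{FG17}, following Blum, Kalai and Wasserman~\cite{BKW03}, compare $r$-wise and unary queries as \emph{oracles} for learning. They prove a strict hierarchy using hyperplanes over finite fields. They also simulate $r$-wise queries by unary ones when the unknown distribution has bounded density with respect to a known one. The proof of Theorem~\ref{thm:pins} uses a hybrid argument of the same kind. An empirical distribution has no such density bound, and Lemma~\ref{lem:pins} takes its place. Harutyunyan, Ver Steeg and Galstyan~\cite{HVG22} show that, for a fixed population, information about single sample points cannot control the squared generalization error, while information about pairs can. Their example hides the sample among the blocks of a random partition. Our counterexamples share that use of decoys. Like that example and the \texttt{Encrypermute} algorithm of~\cite{NSSSU18}, they first test whether the sample points are distinct.

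Drawing the population at random and giving it to the analyst is standard in lower bounds for adaptive data analysis~\cite{HU14,NSSSU18}. Mixing sample points with fresh draws is related to the supersample of~\cite{SZ20} and the privacy blanket of~\cite{BBGN19}. Our second reduction also uses the random-partition form of decoupling~\cite{dlPG99}, and an elementary multilinear substitute for the Carbery--Wright inequality~\cite{CW01}. The inequalities of Hoeffding, Bernstein and McDiarmid, and the VC bound, can be found in~\cite{BLM13}.

\section{Post Hoc Generalization Extends to Higher Arity}\label{sec:pos}

Throughout this section, $\cM$ is $(\eps,\delta)$-post hoc generalizing, \eqref{eq:n} holds, and $\cP$ is an arbitrary population. We write $\one_x$ for the point mass at $x$.

\subsection{A Reduction for High Confidence}

\begin{theorem}\label{thm:pins}
For every $r\le n$ and $t>0$, $\cM$ is $(3r\eps+t,\ 2e^r\delta/t)$-post hoc generalizing at arity $r$.
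\end{theorem}

Taking $t=r\eps$ gives item~1 of Theorem~\ref{thm:intropos}. The key lemma says that showing the analyst a random sample point costs only a factor of $e$ in the failure probability, whatever the size of the domain.

\begin{lemma}\label{lem:pins}
Let $0\le j<n$, let $X\sim\cP^{\otimes n}$ and $Y\sim\cM(X)$, and let $I$ be an independent uniform $j$-tuple of distinct indices. If an analyst chooses a statistical query $q$ after seeing $Y$ and the values $X_I$, then
\[
\Pr\bigl[\,|q(X)-q(\cP)|>\eps+2j/n\,\bigr]\le e^j\delta .
\]
\end{lemma}

\begin{proof}
Consider a second experiment. Draw $Z\sim\cP^{\otimes j}$. Give each position $i\in[n]$ an independent label, equal to each $k\in[j]$ with probability $1/n$ and to $0$ otherwise. Set $X_i=Z_k$ if the label is $k\ge1$, and draw $X_i$ afresh from $\cP$ if it is $0$. Give $\cM(X)$ and $Z$ to the analyst.

For each fixed $Z$, the sample is i.i.d.\ from $\cP_Z=(1-\frac jn)\cP+\frac1n\sum_k\one_{Z_k}$, and $|q(\cP_Z)-q(\cP)|\le2j/n$. By post hoc generalization for $\cP_Z$, the event in the lemma has probability at most $\delta$ in the second experiment.

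Let $E$ be the event that each label in $[j]$ is used exactly once. Conditioned on $E$, the pair $(X,Z)$ has the same law as $(X,X_I)$ in the lemma. The lemma follows because
\[
\Pr[E]=\frac{n!}{(n-j)!}\cdot\frac{(n-j)^{n-j}}{n^n}=\prod_{k=n-j}^{n-1}\Bigl(1+\frac1k\Bigr)^{-k}\ge e^{-j}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pins}]
No query has error above $2$, so we may assume $r\eps\le1$. Then $r/n\le r\eps^2\le\eps$. Let $h$ be the analyst's query, and let $h_j$ be the $j$-wise query obtained by averaging its last $r-j$ arguments over $\cP$. Thus $h_0=h(\cP)$ and $h_r=h$.

For a $j$-tuple $I$ of distinct indices, let $q_I=h_{j+1}(X_I,\cdot)$. Then
\[
h_{j+1}(X)-h_j(X)=\E_I\Bigl[\frac1{n-j}\sum_{i\notin I}q_I(X_i)-q_I(\cP)\Bigr],
\]
and the inner average is within $2j/n$ of $q_I(X)$. Let $\beta_j$ be the fraction of tuples $I$ with $|q_I(X)-q_I(\cP)|>\eps+2j/n$. Summing over $j$ gives
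\[
|h(X)-h(\cP)|\le\sum_{j=0}^{r-1}\Bigl(\eps+\frac{4j}n+2\beta_j\Bigr)\le3r\eps+2\sum_{j=0}^{r-1}\beta_j .
\]
By Lemma~\ref{lem:pins}, $\E\sum_j\beta_j\le\sum_je^j\delta\le e^r\delta$. Markov's inequality completes the proof.
\end{proof}

\subsection{A Reduction for Low Confidence}

The preceding proof allows a $\delta$ fraction of the tuples $I$ to be bad on \emph{every} sample, so it cannot give error below $\delta$. To do better, the analyst must average over many sample points at once. Revealing that many points would cost too much, so we reveal them in a heavily diluted form. Recall that $p=\ln(1/\eps)$.

\begin{theorem}\label{thm:bags}
There is an absolute constant $C$ such that, for all $2\le r\le n$ and $0<\lambda\le p$, $\cM$ is $(\alpha,\,3e^\lambda\delta)$-post hoc generalizing at arity $r$, where
\[
\alpha=\eps\cdot C^r\,(p/\lambda)^{(r-1)/2}.
\]
\end{theorem}

Taking $\lambda=1/4$ gives item~2 of Theorem~\ref{thm:intropos}.

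We may assume $\alpha<2$ and $C\ge e^2$. Then $e^{2r}<2/\eps$, which implies $r\le p$ and $n\ge\eps^{-2}\ge8r^3$. Set
\[
m=n/r,\qquad N=\lceil4rm^2/\lambda\rceil,\qquad K=r\,(17e)^r\,(p/\lambda)^{(r-1)/2}.
\]
Since $\lambda\le p\le n$, we have $4m\le N\le5rm^2/\lambda$. The following experiment describes the diluted side information.

\begin{framed}
\noindent\textbf{Experiment 1:} $\Bags$
\begin{enumerate}
\item Draw $X\sim\cP^{\otimes n}$ and $Y\sim\cM(X)$.
\item Give each $i\in[n]$ an independent uniform label $b_i\in[r]$, and let $I_j=\{i:b_i=j\}$. Call the labels \emph{balanced} if $|I_j|\le2m$ for all $j$. If they are not balanced, abort.
\item For each $j<r$, form a \emph{bag} $Z^j\in\cX^N$. Place the points $(X_i)_{i\in I_j}$ in uniformly random distinct slots, and fill the other slots with fresh draws from $\cP$.
\item An analyst sees $Y$ and $Z=(Z^1,\dots,Z^{r-1})$, and outputs a statistical query $q$ with $q(\cP)=0$. Its \emph{score} is $S=\frac1n\sum_{i\in I_r}q(X_i)$.
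\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:bags}
For every analyst, $\Pr[\,\Bags\text{ does not abort and }|S|>2\eps\,]\le\frac32e^\lambda\delta$.
\end{lemma}

\begin{proof}
Consider a second experiment, which never aborts. First fill all the bags with independent draws from $\cP$, and draw the labels as before. If $b_i=j<r$, copy $X_i$ from an independent uniform slot of $Z^j$. If $b_i=r$, draw $X_i$ afresh from $\cP$. Define $Y$, $q$ and $S$ as before. Given $Z$, the sample is i.i.d.\ from
\[
\cP_Z=\frac1r\Bigl(\cP+\sum_{j<r}\frac1N\sum_{z\in Z^j}\one_z\Bigr).
\]
Let $\omega(x)=\cP(x)/(r\cP_Z(x))\in[0,1]$, with $0/0=0$, and let $q'=\omega q$. The analyst can compute $q'$, and $q'(\cP_Z)=q(\cP)/r=0$. Post hoc generalization for $\cP_Z$ gives $\Pr[|q'(X)|>\eps]\le\delta$.

Given $(Z,X,Y,q)$, the events $\{b_i=r\}$ are independent and have probabilities $\omega(X_i)$. So $S$ has conditional mean $q'(X)$, and Hoeffding's inequality gives $\Pr[|S-q'(X)|>\eps]\le2e^{-2n\eps^2}\le\delta/2$. Hence $\Pr[|S|>2\eps]\le\frac32\delta$ in the second experiment.

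Now fix balanced labels $b$, and let $E$ be the event that no slot is copied twice. Using $N\ge4m$ and $1-y\ge e^{-2y}$ for $0\le y\le\frac12$,
\[
\Pr[E\mid b]=\prod_{j<r}\ \prod_{0\le k<|I_j|}\Bigl(1-\frac kN\Bigr)\ge e^{-4rm^2/N}\ge e^{-\lambda}.
\]
Conditioned on $b$ and $E$, the triple $(X,Y,Z)$ has the same law as in $\Bags$ conditioned on $b$. Summing over balanced $b$ proves the lemma.
\end{proof}

We next turn an $r$-wise analyst $\cA$ into an analyst $\cB$ for $\Bags$. For signed measures $\nu_1,\dots,\nu_r$ on $\cX$, write
\[
h[\nu_1,\dots,\nu_r]=\sum_{x\in\cX^r}h(x)\,\nu_1(x_1)\cdots\nu_r(x_r),
\]
and likewise $f[\nu]=\sum_xf(x)\nu(x)$. The idea is that each bag, once centered and rescaled, is a noisy estimate of the empirical distribution of $X$.

\begin{framed}
\noindent\textbf{Algorithm 2:} the analyst $\cB(Y,Z)$
\begin{enumerate}
\item Let $h\sim\cA(Y)$.
\item For each $j<r$, draw an independent centered Gaussian vector $G_j\in\mathbb R^{\cX}$ with the same covariance as $\one_W-\cP$ for $W\sim\cP$, and let
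\[
\nu_j=\cP+\frac1m\sum_{z\in Z^j}(\one_z-\cP)+\frac{\sqrt N}m\,G_j .
\]
\item Let $Q(x)=\sum_{j=1}^rh[\nu_1,\dots,\nu_{j-1},\one_x,\cP,\dots,\cP]$.
\item Let $\tilde Q$ be $Q$ truncated to $[-K,K]$. Output $q=(\tilde Q-\tilde Q[\cP])/(2K)$.
\end{enumerate}
\end{framed}

\begin{prop}\label{prop:score}
Fix $X$, $Y$ and $h$ with $|h(X)-h(\cP)|>\alpha$. With probability at least $1/2$ over the remaining randomness, $\Bags$ does not abort and the score of $\cB$ satisfies $|S|>2\eps$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:bags}]
By Proposition~\ref{prop:score} and Lemma~\ref{lem:bags}, we have $\frac12\Pr[|h(X)-h(\cP)|>\alpha]\le\frac32e^\lambda\delta$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:score}}

Let $\Delta=h(X)-h(\cP)$. For $j\in[r]$, let $\zeta_j=\frac1m\sum_{i\in I_j}(\one_{X_i}-\cP)$. For $j<r$, write
\[
\nu_j=\cP+\zeta_j+\xi_j ,
\]
so that the noise $\xi_j$ consists of the fresh draws in bag $j$ and the Gaussian term. Given balanced labels, the $\xi_j$ are independent and centered, and $\|\zeta_j\|_1\le4$. The score is $S=\tilde Q[\zeta_r]/(2rK)$. We study its untruncated counterpart
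\[
F=Q[\zeta_r]=\sum_{j=1}^rh[\nu_1,\dots,\nu_{j-1},\zeta_r,\cP,\dots,\cP].
\]
Let $F_t$ be this expression with $\xi_{t+1},\dots,\xi_{r-1}$ replaced by zero. Then $F_{r-1}=F$, while $F_0$ is a function of the labels alone and is defined whether or not they are balanced. We show in turn that $F_0$ is close to $\Delta$, that the noise is unlikely to cancel $F_0$, and that truncation has little effect.

\paragraph{Step 1: The noiseless score is close to the error of $h$.}

\begin{claim}\label{clm:signal}
With probability at least $7/8$ over the labels, $|F_0-\Delta|\le24r^24^r\eps$.
\end{claim}

\begin{proof}
Let $\zeta=\frac1n\sum_i(\one_{X_i}-\cP)$, and let $\Delta'$ be $F_0$ with every $\zeta_j$ replaced by $\zeta$. This sum telescopes to $\Delta'=h[\cP+\zeta,\dots,\cP+\zeta]-h(\cP)$. The first term averages $h$ over all tuples of indices, with repetition allowed, so $|\Delta'-\Delta|\le r^2/n$.

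Expand $F_0$ and $\Delta'$ by multilinearity. Each has one term for every nonempty set of arguments not occupied by $\cP$. For a set of size $s$, the two terms have the form
\[
U=n^{-s}\sum_{i\in[n]^s}g(i)\chi(i),\qquad U'=n^{-s}\sum_{i\in[n]^s}g(i),\qquad\text{with }\ \chi(i)=\prod_{k=1}^s r\,\one\{b_{i_k}=j_k\}.
\]
Here $|g|\le2^s$, $g$ does not depend on the labels, and $j_1,\dots,j_s$ are distinct. If $i$ has a repeated index then $\chi(i)=0$, and otherwise $\E\chi(i)=1$. So $|\E U-U'|\le2^ss^2/n$.

Let $i$ and $i'$ be tuples without repetition that share exactly $a$ indices. The covariance of $\chi(i)$ and $\chi(i')$ is zero if $a=0$, and is at most $r^a$ in absolute value otherwise. For each $i$ there are at most $s^{2a}n^{s-a}/a!$ such tuples $i'$. Therefore
\[
\Var\,U\le4^s\sum_{a\ge1}\frac{(r^3/n)^a}{a!}\le4^s\cdot\frac{2r^3}n\le\frac{4^rr^4}n .
\]
Adding up fewer than $2^r$ terms gives $\E|F_0-\Delta|\le3r^24^r/\sqrt n\le3r^24^r\eps$. Apply Markov's inequality.
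\end{proof}

\paragraph{Step 2: The noise does not cancel the signal.}
The noise in $F$ may be much larger than $F_0$. This does no harm, because we only need $|F|$ to be large.

\begin{claim}\label{clm:anti}
Given any balanced labels, $|F|\ge64^{-r}|F_0|$ with probability at least $7/8$.
\end{claim}

\begin{proof}
We first treat one variable. Let $V=1+\eta+\sigma g$, where $\sigma>0$, $g$ is standard normal, and $\eta$ is independent of $g$ with mean zero and variance at most $\sigma^2$. Let $0<y\le\frac12$. The bound on the Gaussian density gives $\Pr[|V|\le y]\le y/\sigma$, and Chebyshev's inequality gives $\Pr[|V|\le y]\le8\sigma^2$. Hence
\[
\Pr[|V|\le y]\le(y/\sigma)^{2/3}(8\sigma^2)^{1/3}=2y^{2/3}.
\]
The bound $2y^{2/3}$ also holds trivially if $y>\frac12$ or $\sigma=0$. It follows that $\E|V|^{-1/2}\le1+\int_1^\infty2u^{-4/3}\,du=7$.

Now assume $F_0\ne0$, and condition on $\xi_1,\dots,\xi_{t-1}$. Since $F_t$ is affine in $\xi_t$, we have $F_t=F_{t-1}+f[\xi_t]$ for a fixed function $f$. The Gaussian part of $f[\xi_t]$ has variance $N\,\Var_{\cP}(f)/m^2$. The other part comes from at most $N$ fresh draws, so it is independent of the Gaussian part, centered, and has no larger variance. Thus $F_t/F_{t-1}$ has the form of $V$. By induction, each $F_t$ is almost surely nonzero and $\E|F/F_0|^{-1/2}\le7^{r-1}$. By Markov's inequality, $|F/F_0|^{-1/2}>8^r$ has probability at most $1/8$.
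\end{proof}

\paragraph{Step 3: Truncation has little effect.}

\begin{claim}\label{clm:trunc}
Given any balanced labels, $|\tilde Q[\zeta_r]-F|\le32K\eps$ with probability at least $7/8$.
\end{claim}

\begin{proof}
Let $k=2+p/r$, and write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. For a fixed function $f$ and at most $N$ independent draws $W_i\sim\cP$,
\[
\Bigl\|\sum_i\bigl(f(W_i)-f[\cP]\bigr)\Bigr\|_k\le2\sqrt k\,\Bigl\|\Bigl(\sum_if(W_i)^2\Bigr)^{1/2}\Bigr\|_k\le2\sqrt{kN}\,\|f\|_{L^k(\cP)} .
\]
The first step is symmetrization followed by Khintchine's inequality with constant $\sqrt k$. The second is the triangle inequality in $L^{k/2}$. Also $\|f[G_j]\|_k\le\sqrt k\,\|f\|_{L^k(\cP)}$. So $\|f[\xi_j]\|_k\le\frac3m\sqrt{kN}\,\|f\|_{L^k(\cP)}$.

We have $\|\cP+\zeta_j\|_1\le5$ and $kN/m^2\le5(2r+p)/\lambda\le15p/\lambda$. For any \emph{random} function $f$ that is independent of $\xi_j$, conditioning on $f$ therefore gives
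\[
\|f[\nu_j]\|_k\le\bigl(5+3\sqrt{15p/\lambda}\bigr)\max_x\|f(x)\|_k\le17\sqrt{p/\lambda}\ \max_x\|f(x)\|_k .
\]
Applying this to the arguments of $h$ one at a time yields $\|Q(x)\|_k\le r(17\sqrt{p/\lambda})^{r-1}\le e^{-r}K$ for every $x$. Consequently
\[
\E|Q(x)-\tilde Q(x)|\le K^{1-k}\,\E|Q(x)|^k\le Ke^{-rk}\le K\eps .
\]
Since $\|\zeta_r\|_1\le4$, we get $\E|\tilde Q[\zeta_r]-F|\le4K\eps$. Apply Markov's inequality.
\end{proof}

\paragraph{Step 4: Combining the claims.}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
By Chebyshev's inequality and a union bound, the labels are unbalanced with probability at most $r/m\le1/8$. So with probability at least $1/2$ they are balanced and the conclusions of Claims~\ref{clm:signal}--\ref{clm:trunc} all hold. In that case
\[
2rK|S|\ \ge\ 64^{-r}\bigl(\alpha-24r^24^r\eps\bigr)-32K\eps .
\]
We have $\alpha=K\eps\cdot\frac1r\bigl(\frac C{17e}\bigr)^r$ and $K\ge1$. So the right side exceeds $4rK\eps$ when $C$ is a large enough absolute constant.
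\end{proof}

\subsection{Uniform Convergence after Selection}

Either reduction can be combined with the following observation.

\begin{coro}\label{cor:vc}
Suppose $\cM$ is $(\alpha,\beta)$-post hoc generalizing at arity $r$. Let an analyst use $\cM(X)$ to choose a class $\cF$ of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$. Then with probability at least $1-\beta$,
\[
\max_{f\in\cF}|f(X)-f(\cP)|\le\alpha+O\bigl(\sqrt{d/r}\bigr).
\]
\end{coro}

\begin{proof}
Let $h(x_1,\dots,x_r)=\max_{f\in\cF}|\frac1r\sum_if(x_i)-f(\cP)|$. By Jensen's inequality the left side is at most $h(X)$. By the VC bound, $h(\cP)=O(\sqrt{d/r})$.
\end{proof}

\section{Post Hoc Generalization Does Not Extend to Every Arity}\label{sec:neg}

\subsection{Hiding the Sample in a Lineup}

\begin{theorem}\label{thm:lineup}
There is an absolute constant $C'$ such that the following holds. Suppose $r\ge2$ and
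\[
\Bigl(\frac{r-1}{e\ln(10/\delta)}\Bigr)^{r-1}\ge\frac{C'}{\eps^2}.
\]
Then for every $n\ge C'(r^2+r/\eps^2)$ there is a symmetric algorithm on a domain of size $n^3$ that
\begin{enumerate}
\item is $(\eps,\delta)$-post hoc generalizing, but
\item is not $(1.99,0.99)$-post hoc generalizing at arity $r$.
\end{enumerate}
\end{theorem}

The algorithm outputs $L$ random sets of density $\rho$, one of which contains nearly the whole sample. An $r$-wise query can ask whether \emph{some} set contains all of its arguments. A statistical query must in effect guess which set is the right one. We assume $n\ge10^5$ and write $n'=n-100\sqrt n$.

\begin{framed}
\noindent\textbf{Algorithm 3:} $\Lineup_{\rho,L}(X)$
\begin{enumerate}
\item Draw $T_1,\dots,T_L\subseteq\cX$ by including each point in each set independently with probability $\rho$. Draw $J$ uniformly from $[L]$, and draw $\kappa\sim\mathrm{Poisson}(n')$.
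\item If $\kappa\le n$, choose a uniformly random set of $\kappa$ positions of $X$. If the points in those positions are distinct, \emph{plant} them by adding them to $T_J$.
\item Return $T=(T_1,\dots,T_L)$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:lineup}
Let $0<\rho\le\frac12$, $0<\delta<1$ and $\ell=\ln(10/\delta)/\rho$. Let $s$ be a positive integer, and suppose that $se^\ell\le L\le\frac12e^{\rho n}$. Then on every finite domain, $\Lineup_{\rho,L}$ is $(\eps_0,\delta)$-post hoc generalizing for
\[
\eps_0=\frac2{\sqrt{\rho s}}+13\sqrt{\frac\ell n}.
\]
\end{lemma}

We prove the lemma in Section~\ref{sec:lineupproof}, after deriving the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:lineup}]
Let $\rho=\ln(10/\delta)/(r-1)$, so that $\ell=r-1$. The hypothesis implies $1/r\le\rho<1/e$. Let $s=\lceil16/(\rho\eps^2)\rceil$ and $L=\lceil se^\ell\rceil\le18e^{r-1}/(\rho\eps^2)$. For large $C'$ we have $\rho n\ge C'(r+\eps^{-2})\ge\ln(2L)$ and $\eps_0\le\eps/2+13\sqrt{r/n}\le\eps$. So Lemma~\ref{lem:lineup} gives item~1.

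For item~2, let $\cP$ be uniform on $n^3$ points. Let $h(x_1,\dots,x_r)$ be $1$ if some $T_j$ contains all of $x_1,\dots,x_r$, and $-1$ otherwise. Except with probability $10^{-4}+1/n$, the sample points are distinct and $|\kappa-n'|\le100\sqrt n$. Then $T_J$ contains all but $200\sqrt n$ sample points, so
\[
h(X)\ge1-400r/\sqrt n\ge1-400/\sqrt{C'} .
\]
Now draw $r$ fresh points from $\cP$. Except with probability $1/n$ they are distinct and avoid the sample. In that case planting does not affect them, and they lie in a common $T_j$ with probability at most
\[
L\rho^r\le18(e\rho)^{r-1}/\eps^2\le18/C' .
\]
Hence $\E[h(\cP)+1]\le38/C'$. By Markov's inequality, for large $C'$ we have $h(X)-h(\cP)>1.99$ with probability greater than $0.99$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:lineup}}\label{sec:lineupproof}

Fix a population $\cP$ and an analyst, whom we may take to be deterministic. Let $q$ be the analyst's query and let $\bar q=q-q(\cP)$, so that $|\bar q|\le2$. By exchangeability we may assume that the algorithm chooses the first $\kappa$ positions. Let $\tau=\sqrt{\ell/n}$. The hypotheses imply $\tau\le1$ and $2e^{-n\tau^2/2}\le\delta/5$.

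\paragraph{Step 1: Reducing to the planted points.}
If nothing is planted, the output equals the sets drawn in the first line of the algorithm, which are independent of $X$. By Hoeffding's inequality, the probability that nothing is planted and $|\bar q(X)|>\tau$ is at most $\delta/5$. Similarly, given $\kappa$, the points after position $\kappa$ are independent of the output and of the decision to plant. So the probability that planting occurs and $|\frac1n\sum_{i>\kappa}\bar q(X_i)|>\tau$ is at most $\delta/5$.

To handle the first $\kappa$ points, extend $X$ to an infinite i.i.d.\ sequence and drop the test $\kappa\le n$. This changes nothing on runs in which the original algorithm plants. Let $D$ be the event that $X_1,\dots,X_\kappa$ are distinct, and let $V$ be the set of these points. It suffices to show that
\begin{equation}\label{eq:goal}
\Pr\Bigl[D\text{ and }\Bigl|\frac1n\sum_{x\in V}\bar q(x)\Bigr|>\frac2{\sqrt{\rho s}}+12\tau\Bigr]\le\frac{3\delta}{5}.
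\end{equation}

The multiplicities of the points $x\in\cX$ among $X_1,\dots,X_\kappa$ are independent Poisson variables with means $w_x=n'\cP(x)$. Thus $\Pr[D]=\prod_x(1+w_x)e^{-w_x}$. We may assume $\Pr[D]\ge\delta/10=e^{-\rho\ell}$, since otherwise~\eqref{eq:goal} is immediate. As $w-\ln(1+w)\ge w^2/(2+2w)$, this gives $\sum_xw_x^2/(1+w_x)\le2\rho\ell$. Let $\theta_x=w_x/(\rho+w_x)$. From $\rho+w_x\ge\rho(1+w_x)\ge\rho$ we obtain
\begin{equation}\label{eq:theta}
\sum_x\theta_x\le\frac n\rho,\qquad\sum_x\theta_xw_x\le2\ell,\qquad\sum_x\theta_x^2\le\frac{2\ell}\rho .
\end{equation}

Let $\Pr_0$ denote the law of $(J,T)$ without planting. The joint probability of $D$ and of given values of $V$, $J$ and $T$ is
\begin{equation}\label{eq:joint}
\Pr[D,V,J,T]=\Pr_0[J,T]\cdot e^{-n'}\prod_{x\in V}\frac{w_x}\rho\cdot\one\{V\subseteq T_J\}.
\end{equation}
In particular, given $D$, $J$ and $T$, the set $V$ contains each $x\in T_J$ independently with probability $\theta_x$.

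\paragraph{Step 2: Rare events remain rare after planting.}
Heavy atoms in $\cP$ make the planted set easier to recognize, but they also make $D$ less likely. The next claim balances these two effects for all populations at once.

\begin{claim}\label{clm:change}
For every event $\cE$ determined by $(J,T)$, we have $\Pr[D\cap\cE]\le\Pr_0[\cE]^{\rho}$.
\end{claim}

\begin{proof}
Summing~\eqref{eq:joint} over $V$ gives $\Pr[D\cap\cE]=\E_0[\Lambda\,\one\{\cE\}]$, where
\[
\Lambda=\prod_xe^{-w_x}\Bigl(1+\frac{w_x}\rho\,\one\{x\in T_J\}\Bigr).
\]
Let $k=1/(1-\rho)$, so that $(k-1)/\rho=k$. For every $w\ge0$,
\[
1-\rho+\rho(1+w/\rho)^k\le e^{kw}.
\]
Indeed, the two sides agree at $w=0$, and the left side has derivative $k(1+w/\rho)^{k-1}\le ke^{kw}$. Multiplying over $x$ gives $\E_0\Lambda^k\le1$. The claim follows from H\"older's inequality, because $1-1/k=\rho$.
\end{proof}

\paragraph{Step 3: One query correlates with few sets.}
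Define signed measures $v_j(x)=\theta_x(\one\{x\in T_j\}-\rho)/n$, and let $\gamma=1/\sqrt{\rho s}+2\tau$.

\begin{claim}\label{clm:few}
$\Pr_0\bigl[\,|\bar q[v_J]|>2\gamma\,\bigr]\le s/L$.
\end{claim}

\begin{proof}
Fix $s$ distinct indices $j$ and a sign $\sigma_j$ for each, and let $\Phi=\|\sum_j\sigma_jv_j\|_1$. By Cauchy--Schwarz and~\eqref{eq:theta},
\[
\E_0\Phi\le\sum_x\frac{\theta_x}n\sqrt{s\rho}\le\sqrt{s/\rho}.
\]
Flipping the bit $\one\{x\in T_j\}$ changes $\Phi$ by at most $\theta_x/n$. By~\eqref{eq:theta}, the squares of these bounds sum to at most $2s\ell/(\rho n^2)$. McDiarmid's inequality gives
\[
\Pr_0[\Phi>s\gamma]\le\Pr_0[\Phi>\E_0\Phi+2s\tau]\le e^{-4s\rho n}\le(2L)^{-4s}.
\]
There are at most $(2L)^s$ choices of indices and signs. So, except with probability $1/L$, all of them satisfy $\Phi\le s\gamma$. In that case at most $s-1$ indices $j$ have $|\bar q[v_j]|>2\gamma$, since $|\bar q|\le2$. Under $\Pr_0$ the index $J$ is uniform and independent of $T$ and $q$, so the total probability is at most $1/L+(s-1)/L$.
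\end{proof}

\paragraph{Step 4: Combining the claims.}

\begin{proof}[Proof of Lemma~\ref{lem:lineup}]
By Claims~\ref{clm:change} and~\ref{clm:few},
\[
\Pr\bigl[D\text{ and }|\bar q[v_J]|>2\gamma\bigr]\le(s/L)^\rho\le e^{-\rho\ell}=\delta/10 .
\]
Now condition on $D$, $J$ and $T$, which fixes $q$. Since $\rho\theta_x=w_x-\theta_xw_x$ and $\sum_x\bar q(x)w_x=0$, the conditional mean of $\frac1n\sum_{x\in V}\bar q(x)$ is
\[
\frac1n\sum_{x\in T_J}\theta_x\bar q(x)=\bar q[v_J]-\frac1n\sum_x\theta_xw_x\bar q(x).
\]
By~\eqref{eq:theta}, the last term is at most $4\tau^2\le4\tau$ in absolute value.

The sum $\sum_{x\in V}\bar q(x)$ has independent terms, each within $2$ of its mean, and total variance at most $4n/\rho$. By Bernstein's inequality, it is within
\[
\sqrt{2\cdot(4n/\rho)\cdot\rho\ell}+\tfrac43\rho\ell\le4\tau n
\]
of its mean, except with probability $2e^{-\rho\ell}=\delta/5$. Since $2\gamma+4\tau+4\tau=2/\sqrt{\rho s}+12\tau$, this proves~\eqref{eq:goal}.
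\end{proof}

\subsection{Low-Sensitivity Queries}

A function $f:\cX^n\to[0,1]$ has \emph{sensitivity $1/n$} if changing one argument changes its value by at most $1/n$. Such a function is concentrated when it is chosen independently of the sample, and also when it is chosen with suitably strong differential privacy~\cite{BNSSSU16}. An exponentially long lineup shows that post hoc generalization gives no such guarantee, even with optimal parameters.

\begin{theorem}\label{thm:lowsens}
For all large $n$ there is a symmetric algorithm on a domain of size $n^3$ such that
\begin{enumerate}
\item for every $\delta\in(0,1)$, it is $(30\sqrt{\ln(10/\delta)/n},\,\delta)$-post hoc generalizing, but
\item for uniform $\cP$, its output determines a symmetric function $f$ of sensitivity $1/n$ that satisfies $f(X)-\E_{X'\sim\cP^{\otimes n}}f(X')\ge1/3$ with probability at least $0.99$.
\end{enumerate}
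\end{theorem}

\begin{proof}
Use $\Lineup_{\rho,L}$ with $\rho=\frac12$ and $L=\lceil e^{n/50}\rceil$. Given $\delta$, let $\ell=2\ln(10/\delta)$. If $\ell>n/100$, the error in item~1 exceeds $2$ and there is nothing to prove. Otherwise item~1 follows from Lemma~\ref{lem:lineup} with $s=n$.

For item~2, let $f(x)=\max_j\frac1n|\{i:x_i\in T_j\}|$. As in the proof of Theorem~\ref{thm:lineup}, $f(X)\ge1-200/\sqrt n$ except with probability $10^{-4}+1/n$. Except with probability $Le^{-\Omega(n^3)}$, every $T_j$ has density at most $0.51$. In that case the standard bound on the expected maximum of $L$ subgaussian variables gives $\E_{X'}f(X')\le0.51+\sqrt{\ln L/(2n)}\le0.62$.
\end{proof}

\subsection{Two Simpler Obstructions}

The next example shows that the factor $r$ in the error of Theorem~\ref{thm:pins} is necessary. It also accounts for the term $1/\eps$ in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:reveal}
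For $n\ge\max\{r,\,8\ln(2/\delta)/\eps^2\}$, there are an $(\eps,\delta)$-post hoc generalizing algorithm and a population for which an analyst always finds an $r$-wise query with error at least $1-e^{-r\eps/8}$.
\end{prop}

\begin{proof}
Output the first $k=\lceil\eps n/8\rceil$ points. They contribute at most $2k/n\le\eps/2$ to the error of a statistical query. By Hoeffding's inequality, the other points contribute at most $\eps/2$ with probability at least $1-\delta$.

Let $h$ be $1$ on tuples that contain a revealed point, and $-1$ on all others. Then $h(X)\ge1-2e^{-r\eps/8}$. For uniform $\cP$ we have $h(\cP)\le-1+2rk/|\cX|$, so the proposition holds on a large enough domain.
\end{proof}

The last example shows that the reductions of Section~\ref{sec:pos} must change the population. It modifies the random partition of~\cite{HVG22}, replacing the blocks by a family of lines on which every statistical query is concentrated.

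\begin{prop}\label{prop:fixed}
Let $n$ be prime, and let $\cP$ be uniform on a domain of size $n^3$. There is an algorithm such that, for this $\cP$,
\begin{enumerate}
\item every analyst's statistical query satisfies $\Pr[|q(X)-q(\cP)|>\eps]\le3/(n\eps^2)$ for all $\eps\in(0,1]$, but
\item some analyst's $2$-wise query has error at least $2-2/n$ with probability at least $1-1/n$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a line in $\mathbb F_n^3$ \emph{special} if its direction is $(1,t,t^2)$ for some $t\in\mathbb F_n$. If the sample has a repeated point, which has probability at most $1/n$, output $\bot$. Otherwise choose a uniform special line $\Gamma$, and output a uniform bijection $\phi:\cX\to\mathbb F_n^3$ that maps the sample onto $\Gamma$.

Given that its points are distinct, the sample is a uniform $n$-subset of $\cX$. So $\phi$ is a uniform bijection and is independent of $\Gamma$. Let $f=q\circ\phi^{-1}$. By Parseval's identity, the average of $f$ over $\Gamma$ has mean $q(\cP)$ and variance
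\[
\sum_{a\ne0}|\hat f(a)|^2\ \Pr_t[a_1+a_2t+a_3t^2=0]\le2/n .
\]
Chebyshev's inequality gives item~1. For item~2, let $h(x,x')$ be $1$ if $\phi(x)$ and $\phi(x')$ lie on a common special line, and $-1$ otherwise. Then $h(X)=1$. The special lines through one point cover at most $n^2$ points, so $h(\cP)\le-1+2/n$.
\end{proof}

\section{Determining the Critical Arity}

It remains to combine the bounds of the last two sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y=p/\mu$ and $\psi=p/\ln(2+y)$. Recall that $p,\mu\ge\ln100$, and note that $R\ge1$.

\emph{Lower bound.} Theorem~\ref{thm:pins} with $t=1/20$ gives
\[
R\ge\bigl\lfloor\min\{1/(60\eps),\ \mu-6\}\bigr\rfloor .
\]
Next apply Theorem~\ref{thm:bags} with $\lambda=\min\{\mu/4,\,p\}$. The failure probability is at most $3\delta^{3/4}<1/10$, so
\[
R\ge\left\lfloor\frac{p-\ln10}{\ln C+\frac12\ln\max\{4y,1\}}\right\rfloor .
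\]
Together with $R\ge1$, the first bound gives $R=\Omega(\min\{1/\eps,\mu\})$ and the second gives $R=\Omega(\psi)$. Hence $R=\Omega(\min\{1/\eps,\mu+\psi\})$. As $y\to\infty$, the second bound is $(2-o(1))\,p/\ln y$.

\emph{Upper bound.} A query may ignore some of its arguments, and our counterexamples exist for all large $n$. So a counterexample at arity $r$ shows that $R<r$. Since $1-e^{-1/8}>1/10$, Proposition~\ref{prop:reveal} gives $R\le1/\eps$. Since $e\ln(10/\delta)\le5\mu$, Theorem~\ref{thm:lineup} with $r=d+1$ gives $R\le d$ for every positive integer $d$ such that
\begin{equation}\label{eq:d}
d\,\ln\frac d{5\mu}\ \ge\ 2p+\ln C' .
\end{equation}
Take $d=\lceil c(\mu+\psi)\rceil$ for a constant $c\ge10$. Then
\[
\frac d{5\mu}\ge2\Bigl(1+\frac y{\ln(2+y)}\Bigr)\ge\sqrt{2+y}.
\]
So the left side of~\eqref{eq:d} is at least $cp/2$, and~\eqref{eq:d} holds when $c$ is large enough. This proves $R=O(\min\{1/\eps,\mu+\psi\})$.

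Finally, fix $\eta>0$ and take $d=\lceil(2+\eta)p/\ln y\rceil$. As $y\to\infty$ we have $p\to\infty$ and $\ln(d/(5\mu))=(1-o(1))\ln y$, so~\eqref{eq:d} eventually holds. Hence $R\le(2+o(1))\,p/\ln y$.
\end{proof}

\end{document}
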